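\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}

\title{A Short Regret Analysis of Robust Linear Contextual Bandits\\ Under Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear contextual bandit algorithms can be misled by small changes to their rewards or contexts. Ding, Hsieh and Sharpnack proposed RobustBandit, which runs EXP3 over restarted copies of LinUCB, and bounded its regret under an adaptive attack with unknown budget $C$. In this work, we give a short proof of their bound from first principles. One calculation handles both types of attack. Markov's inequality for a scalar sum replaces the self-normalized concentration theorem, and the inequality $e^z\le 1/(1-z)$ replaces the regret theorem for EXP3. The proof also gives a stronger conclusion. In dimension $d$ and over $T$ rounds, the tuned algorithm has expected regret $\tilde O(\sqrt{d(C+1)}\,T^{3/4})$, where the original bound is linear in $C$.
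\end{abstract}

\section{INTRODUCTION}

In a stochastic linear contextual bandit, a player repeatedly chooses among arms described by vectors in $\mathbb R^d$ and receives a noisy linear function of the chosen vector. LinUCB \citep{li2010,abbasi2011} has regret $\tilde O(d\sqrt T)$ over $T$ rounds. However, an attacker who perturbs the rewards or the contexts by a small total amount can make its regret linear \citep{garcelon2020}.

\citet{ding2022} defend against an attacker with unknown budget $C$ by a two-layer algorithm called RobustBandit. It restarts LinUCB every $H$ rounds and lets EXP3 choose how far to enlarge the exploration parameter. Their main result (their Theorem~2) bounds the cumulative regret by
\begin{equation}\label{target}
\E[R(T)]\le \tilde O\Big(\frac{dT}{\sqrt H}+dC\sqrt H+\frac{dCT}{\sqrt H}\Big)+\tilde O(\sqrt{TH}).
\end{equation}
For $H\approx d\sqrt T$ this is $\tilde O(d^{1/2}(C+1)T^{3/4})+\tilde O(d^{3/2}CT^{1/4})$. Their proof treats the two attacks separately and imports two substantial theorems: the self-normalized inequality for vector martingales \citep{abbasi2011} and the regret bound of EXP3 \citep{auer2002}. It joins the layers by comparing the algorithm with a hypothetical run that always uses a good parameter.

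In this work, we prove Equation~\ref{target} without either theorem and without the hypothetical run. We use only elementary linear algebra and conditional expectation. Our contributions are the following.
\begin{enumerate}
\item In the bottom layer, the confidence bound may fail at round $t$ with probability $O(t^{-1/2})$, so nothing needs to hold uniformly in time. The enlargement that absorbs the attack also absorbs the dimension-dependent part of the noise. What remains is a scalar sum, which Markov's inequality controls.
\item In the top layer, the learning rate of EXP3 equals its exploration probability per candidate, and the two cancel. This gives a deterministic inequality with no variance term. We compare the algorithm with its own importance-weighted estimate, so the attacker's adaptivity needs no further argument.
\item The same proof removes the term $dC\sqrt H$ from Equation~\ref{target} and replaces $C$ by $\min\{C,\sqrt{3C}\}$. It allows both attacks at once, with finitely or infinitely many arms.
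\end{enumerate}
The EXP3 parameters printed in \citet{ding2022} differ from those used in their proof. We use the ones from their proof, since the printed ones make Equation~\ref{target} false (Sections~\ref{algo} and~\ref{examples}).

\medskip\noindent\textbf{Notations:} We write $\|x\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. The symbol $\tilde O$ hides logarithmic factors in $T$, $1/\delta$ and, when it is finite, the number of arms. The noise level $\sigma>0$ and the regularization parameter $\lambda>0$ are treated as constants.

\section{RELATED WORK}

We first discuss robust algorithms and then the origins of the techniques we use. The closest work is \citet{ding2022}, whose two-layer design follows \citet{cheung2019}. We know of no other analysis of RobustBandit. We keep their algorithm and their Cauchy--Schwarz estimate for the bias caused by the attack.

For attacks on rewards, later algorithms have better rates. \citet{wei2022} use model selection with misspecification tests. They also measure corruption by its sum of squares, as we do. \citet{he2022} use weighted ridge regression to obtain $\tilde O(d\sqrt T+dC)$ regret for known $C$, and they handle unknown $C$ by fixing a guess. These results do not bound the regret of RobustBandit, although the second implies that some algorithm attains the tuned rate above. Remark~\ref{single} gives a shorter route to that weaker statement too.

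One-step recursions for the least squares error go back to \citet{lai1982}, and \citet{dani2008} combine such a recursion with Freedman's inequality. The one we use is the regret inequality of the forecaster of \citet{vovk2001} and \citet{azoury2001}, applied to the noise. Pairing an inequality of this kind with a scalar supermartingale is an idea of \citet{abbasi2012}; see also \citet{chen2026}. The optimism and determinant steps are the standard ones \citep{dani2008,abbasi2011}.

For EXP3, we use the total-weight potential of \citet{auer2002} but omit their second-order expansion. \citet{audibert2010} give related deterministic inequalities for more general forecasters. For losses, \citet{zhang2026} use $e^{-z}\le1/(1+z)$ to refine the second-order term. Table~\ref{compare} summarizes the differences.

\begin{table}[ht]
\centering\small
\caption{Ingredients of three regret analyses with unknown attack budget.}\label{compare}
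\begin{tabular}{llll}
\toprule
 & \citet{ding2022} & \citet{he2022} & \textbf{This work}\\
\midrule
Algorithm & RobustBandit & CW-OFUL & RobustBandit\\
Attacked context & separate case & not treated & same calculation\\
Noise & self-normalized theorem & self-normalized theorem & scalar Markov bound\\
Top layer & EXP3 regret theorem & none & $e^z\le 1/(1-z)$\\
\bottomrule
\end{tabular}
\end{table}

\section{PROBLEM SETTING}

We work in the model of \citet{ding2022}. There are $K$ arms, and $K$ may be infinite provided the maxima below are attained. Arm $a$ has true feature vector $x_{t,a}$ at round $t$. The player pulls $a_t$, whose true feature is $X_t=x_{t,a_t}$ and whose true reward is $Y_t=X_t^\top\theta+\epsilon_t$. The attacker knows $\theta$, the algorithm and the whole past, and may use either or both of the following attacks.

\medskip\noindent\textbf{Attack rewards.} After seeing $a_t$ and $\epsilon_t$, the attacker replaces $Y_t$ by $\tilde Y_t$.

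\medskip\noindent\textbf{Attack context.} Using the past and the current true features, the attacker replaces each $x_{t,a}$ by $\tilde x_{t,a}$ before the player chooses. We write $\tilde X_t=\tilde x_{t,a_t}$.

\medskip
The player sees only the attacked quantities. The vectors $\theta$, $x_{t,a}$ and $\tilde x_{t,a}$ have norm at most $1$, and $Y_t,\tilde Y_t\in[0,1]$. On every run, the costs
\[
c_t=|\tilde Y_t-Y_t|+\sup_a\|\tilde x_{t,a}-x_{t,a}\|
\]
satisfy $\sum_{t\le T}c_t\le C$. \citet{ding2022} charge the sum over arms instead of the supremum, so this covers both of their attacks. Since $c_t\le\min\{C,3\}$,
\begin{equation}\label{budget}
\sum_{t\le T}c_t^2\le D^2,\qquad\text{where } D=\min\{C,\sqrt{3C}\}.
\end{equation}
In particular, any $n$ rounds cost at most $D\sqrt n$. If $x_{t,*}$ denotes the true feature of an arm maximizing $x_{t,a}^\top\theta$, the regret is
\[
R(T)=\sum_{t\le T}r_t,\qquad r_t=(x_{t,*}-X_t)^\top\theta.
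\]

We spell out two conventions on which the original proof also relies. First, the true features are fixed before the game, and only the attack adapts to the player. Random features independent of the noise and of the player's draws are covered by conditioning on them. Section~\ref{examples} shows that Equation~\ref{target} fails if the true features may adapt as well.

Second, let $\mathcal G_t$ contain everything up to and including the choice of $a_t$. The noise satisfies
\begin{equation}\label{noise}
\E[\epsilon_t\mid\mathcal G_t]=0,\qquad \E[e^{\xi\epsilon_t}\mid\mathcal G_t]\le e^{\xi^2\sigma^2/2}\quad\text{for all }\xi\in\mathbb R.
\end{equation}
Hence $X_t^\top\theta=\E[Y_t\mid\mathcal G_t]\in[0,1]$, which gives $|\epsilon_t|\le1$ and $r_t\le1$.

\section{LINEAR CONTEXTUAL BANDIT UNDER KNOWN ATTACK BUDGET}

In this section, we study a single run of LinUCB on the attacked data. Fix any $\delta\in(0,1)$ and define
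\begin{gather*}
\tilde V_t=\lambda I_d+\sum_{s<t}\tilde X_s\tilde X_s^\top,\qquad
\hat\theta_t=\tilde V_t^{-1}\sum_{s<t}\tilde X_s\tilde Y_s,\qquad
\ell_t=\|\tilde X_t\|_{\tilde V_t^{-1}},\\
\gamma_t=\Big(\sum_{s<t}\ell_s^2\Big)^{1/2},\qquad
\beta_t=\sigma\sqrt{d\log\frac{1+t/\lambda}{\delta}}+\sqrt\lambda .
\end{gather*}
To the player, either attack is just a bias in a linear model with features $\tilde X_t$:
\begin{equation}\label{bias}
\tilde Y_t=\tilde X_t^\top\theta+\epsilon_t+b_t,\qquad
b_t=(\tilde Y_t-Y_t)+(X_t-\tilde X_t)^\top\theta,\qquad |b_t|\le c_t .
\end{equation}
This leads to the following confidence bound for one round at a time. The proofs for this section are in the supplementary material.

\begin{lem}\label{conf}
For each fixed $t$, with probability at least $1-\sqrt{\lambda/t}$,
\[
\|\hat\theta_t-\theta\|_{\tilde V_t}\le\beta_t+(1+D)\gamma_t .
\]
\end{lem}

Over $n$ rounds, the failure probabilities sum to at most $2\sqrt{\lambda n}$. This is within the regret we aim for, so Lemma~\ref{conf} is enough to analyze the policy
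\begin{equation}\label{policy}
a_t=\argmax_a\ \tilde x_{t,a}^\top\hat\theta_t+\rho_t\|\tilde x_{t,a}\|_{\tilde V_t^{-1}} .
\end{equation}

\begin{thm}\label{known}
Let $B\ge1+D$ and $n\le T$. If the player follows Equation~\ref{policy} with $\beta_t+B\gamma_t\le\rho_t\le\beta_T+B\gamma_t$, then $\E[R(n)]\le\kappa(B)\sqrt n$, where
\[
\kappa(B)=2\nu(\beta_T+B\nu)+2D+2\sqrt\lambda=\tilde O(dB),\qquad
\nu=\sqrt{(1+1/\lambda)\,d\log(1+T/\lambda)} .
\]
\end{thm}

\section{THE RobustBandit ALGORITHM}

\subsection{Linear contextual bandit under unknown attack budget}\label{algo}

When the budget is unknown, RobustBandit learns $B$ from the candidates
\[
J=\{0\}\cup\{2^j:0\le j\le\lceil\log_2 2KT\rceil\},
\]
with $T$ in place of $2KT$ if $K$ is infinite. Let $N=|J|$. The horizon is cut into $L=\lceil T/H\rceil$ consecutive epochs $I_1,\dots,I_L$ of $H$ rounds each, the last possibly shorter. Algorithm~\ref{bob} gives the details.

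\begin{algorithm}[ht]
\caption{RobustBandit \citep{ding2022}}\label{bob}
\begin{algorithmic}[1]
\STATE Set $\alpha=\min\big\{1,\sqrt{N\log N/((e-1)L)}\big\}$, and $w_1(B)=1$ for all $B\in J$.
\FOR{$i=1$ \textbf{to} $L$}
\STATE Draw $B_i\in J$ from $p_i(B)=\alpha/N+(1-\alpha)w_i(B)/W_i$, where $W_i=\sum_{B\in J}w_i(B)$.
\STATE Restart the sums that define $\tilde V_t$, $\hat\theta_t$ and $\gamma_t$.
\STATE For $t\in I_i$, follow Equation~\ref{policy} with $\rho_t=\beta_t+B_i\gamma_t$. Let $G_i=\sum_{t\in I_i}\tilde Y_t$.
\STATE For all $B\in J$, set
\[
\hat G_i(B)=\frac{\mathbf 1\{B_i=B\}}{p_i(B)}\,G_i,\qquad
w_{i+1}(B)=w_i(B)\exp\Big(\frac{\alpha}{N}\cdot\frac{\hat G_i(B)}{H}\Big).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The top layer is EXP3 tuned for $L$ rounds with rewards in $[0,H]$. This is the algorithm that \citet{ding2022} analyze in the proof of their Lemma~3. Their pseudocode omits the division by $H$, and the statement of their Theorem~2 has $T$ in place of $L$ in $\alpha$. Section~\ref{examples} shows that this literal version does not satisfy the bound. The index of $\beta_t$ may be counted from the start of the game or of the epoch, since Theorem~\ref{known} allows both.

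\subsection{Regret analysis}

In this section, we bound the regret of Algorithm~\ref{bob}. Suppose for now that $H\le T$ and $1+D\le T$. Then $J$ contains a power of two $B^*$ with $1+D\le B^*\le2(1+D)$. Define
\[
m_i=\sum_{t\in I_i}x_{t,*}^\top\theta,\qquad m=\sum_i m_i,\qquad G=\sum_i G_i,\qquad \hat G=\sum_i\hat G_i(B^*).
\]
The numbers $m_i$ are deterministic. Since the noise has mean zero and $\sum_t|\tilde Y_t-Y_t|\le D\sqrt T$,
\begin{equation}\label{decomp}
\E[R(T)]\le\underbrace{m-\E[\hat G]}_{\text{Quantity (A)}}+\underbrace{\E[\hat G]-\E[G]}_{\text{Quantity (B)}}+\,D\sqrt T .
\end{equation}
Every term refers to the run that actually takes place. Conditioning on the history before $B_i$ is drawn shows that
\begin{equation}\label{mean}
\E\Big[\frac{\mathbf 1\{B_i=B\}}{p_i(B)}\Big]=1\qquad\text{for each }B\in J .
\end{equation}

\begin{lem}\label{qa}
Quantity (A) is at most $(\kappa(B^*)+D)L\sqrt H$.
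\end{lem}

\begin{proof}
Let $\mathcal H_i$ be the history up to and including the draw of $B_i$. Conditionally on $\mathcal H_i$, epoch $i$ is a fresh run of Equation~\ref{policy} in which Equations~\ref{budget} and~\ref{noise} still hold. On the event $B_i=B^*$, Theorem~\ref{known} bounds its conditional expected regret by $\kappa(B^*)\sqrt H$. The attack changes the total reward of the epoch by at most $D\sqrt H$. So on this event,
\[
\E[G_i\mid\mathcal H_i]\ge m_i-(\kappa(B^*)+D)\sqrt H .
\]
Multiply by the $\mathcal H_i$-measurable factor $\mathbf 1\{B_i=B^*\}/p_i(B^*)$ and take expectations. By Equation~\ref{mean}, the same lower bound holds for $\E[\hat G_i(B^*)]$. Now sum over $i$.
\end{proof}

Quantity (B) is controlled by a deterministic property of the weights, which is proved in the supplementary material.

\begin{lem}\label{qb}
For every $B\in J$ and on every run,
\begin{equation}\label{pathwise}
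(1-\alpha)\sum_i\hat G_i(B)\le G+\frac{HN\log N}{\alpha}.
\end{equation}
Consequently, Quantity (B) is at most $\alpha T+HN\log N/\alpha=\tilde O(\sqrt{TH})$.
\end{lem}

Adding the two bounds gives the main theorem. It implies Equation~\ref{target} because $D\le C$.

\begin{thm}\label{main}
For every $\delta\in(0,1)$ and every epoch length $H$, under attack of rewards, context or both, Algorithm~\ref{bob} satisfies
\[
\E[R(T)]\le\tilde O\Big(\frac{d(1+D)T}{\sqrt H}\Big)+\tilde O(\sqrt{TH}),\qquad D=\min\{C,\sqrt{3C}\}.
\]
\end{thm}

\begin{proof}
If $H>T$ or $1+D>T$, the claim follows from $R(T)\le T$. Otherwise, insert Lemmas~\ref{qa} and~\ref{qb} into Equation~\ref{decomp}, and use $\kappa(B^*)=\tilde O(d(1+D))$, $L\le2T/H$ and $\sqrt T\le T/\sqrt H$.
\end{proof}

\begin{remark}
For $H=\lceil d\sqrt T\rceil$, the bound becomes $\tilde O(\sqrt{d(C+1)}\,T^{3/4})$. For fixed $d$ and up to logarithmic factors, it is sub-linear for budgets up to $\sqrt T$. Equation~\ref{target} with the same $H$ is sub-linear only for budgets up to $T^{1/4}$.
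\end{remark}

\begin{remark}
Converting a bound that holds with probability $1-\delta$ into a bound in expectation normally costs $\delta T$. No such term arises here, so Theorem~\ref{main} holds even for constant $\delta$.
\end{remark}

\begin{remark}\label{single}
If one only wants some algorithm with the tuned rate, Theorem~\ref{known} and a fixed guess as in \citet{he2022} suffice. Assume $d\le\sqrt T$, since otherwise the rate exceeds $T$. Let $\bar D=T^{1/4}/\sqrt d\ge1$, and run Equation~\ref{policy} once with $\rho_t=\beta_t+2\bar D\gamma_t$. If $D\le\bar D$, the expected regret is $\tilde O(\sqrt d\,T^{3/4})$. If $D>\bar D$, then $R(T)\le T<D\sqrt d\,T^{3/4}$.
\end{remark}

\section{CONCLUSION and FUTURE WORK}

We have derived the regret bound of RobustBandit by following three quantities one step at a time: the norm of the accumulated noise, the determinant of the design matrix and the total EXP3 weight. The proof imports no theorem about bandits or vector martingales, and it improves the dependence on the attack budget from $C$ to $\sqrt C$.

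\paragraph{Future Work:} Lemma~\ref{qa} needs each epoch to start afresh. Our argument therefore does not cover the variant without restarts, which performs best in the experiments of \citet{ding2022}. It would be interesting to find an equally short analysis of that variant.

\section{SUPPLEMENTARY MATERIAL}

\subsection{Proof of Lemma~\ref{conf}}

\begin{proof}
Let $S_t=\sum_{s<t}\epsilon_s\tilde X_s$ and $Z_t=\|S_t\|^2_{\tilde V_t^{-1}}$. Equation~\ref{bias} gives
$\tilde V_t(\hat\theta_t-\theta)=S_t+\sum_{s<t}b_s\tilde X_s-\lambda\theta$.
Since $\tilde V_t\succeq\tilde V_s\succeq\lambda I_d$ for $s\le t$, the triangle and Cauchy--Schwarz inequalities yield
\begin{equation}\label{triangle}
\|\hat\theta_t-\theta\|_{\tilde V_t}\le\sqrt{Z_t}+\sum_{s<t}c_s\ell_s+\sqrt\lambda\le\sqrt{Z_t}+D\gamma_t+\sqrt\lambda .
\end{equation}
To bound one step of $Z_s$, put $v=\tilde V_{s+1}^{-1}S_s$ and $u_s=\tilde X_s^\top v$. Both are $\mathcal G_s$-measurable. We have
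\[
\|S_s\|^2_{\tilde V_{s+1}^{-1}}=2v^\top S_s-v^\top\tilde V_{s+1}v=\big(2v^\top S_s-v^\top\tilde V_sv\big)-u_s^2\le Z_s-u_s^2,
\]
where the inequality is $\|v-\tilde V_s^{-1}S_s\|^2_{\tilde V_s}\ge0$. Expanding $S_{s+1}=S_s+\epsilon_s\tilde X_s$ and using $|\epsilon_s|\le1$, we get $Z_{s+1}\le Z_s-u_s^2+2\epsilon_su_s+\ell_s^2$. Therefore
\[
Z_t\le\gamma_t^2+M_t,\qquad M_t=\sum_{s<t}(2\epsilon_su_s-u_s^2).
\]
Equation~\ref{noise} with $\xi=u_s/\sigma^2$, applied for $s=t-1,\dots,1$, gives $\E[e^{M_t/(2\sigma^2)}]\le1$. By Markov's inequality,
\[
\mathbb P\big(M_t>\sigma^2\log(1+t/\lambda)\big)\le(1+t/\lambda)^{-1/2}\le\sqrt{\lambda/t}.
\]
Outside this event, $\sqrt{Z_t}\le\gamma_t+\sigma\sqrt{\log(1+t/\lambda)}\le\gamma_t+\beta_t-\sqrt\lambda$. Insert this into Equation~\ref{triangle}.
\end{proof}

\subsection{Proof of Theorem~\ref{known}}

\begin{proof}
We have $\det\tilde V_{t+1}=(1+\ell_t^2)\det\tilde V_t$, $\ell_t^2\le1/\lambda$ and $\tilde V_{n+1}\preceq(\lambda+T)I_d$. Since $x\le(1+x)\log(1+x)$ for $x\ge0$,
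\[
\gamma_{n+1}^2\le(1+1/\lambda)\sum_{t\le n}\log(1+\ell_t^2)=(1+1/\lambda)\log\frac{\det\tilde V_{n+1}}{\lambda^d}\le\nu^2 .
\]
Hence $\rho_t\le\beta_T+B\nu$ and $\sum_{t\le n}\ell_t\le\nu\sqrt n$.

Let $\tilde x_{t,*}$ be the attacked feature of the optimal arm. On the event of Lemma~\ref{conf} we have $\|\hat\theta_t-\theta\|_{\tilde V_t}\le\rho_t$, so the choice of $a_t$ gives
\[
\tilde x_{t,*}^\top\theta\le\tilde x_{t,*}^\top\hat\theta_t+\rho_t\|\tilde x_{t,*}\|_{\tilde V_t^{-1}}\le\tilde X_t^\top\hat\theta_t+\rho_t\ell_t\le\tilde X_t^\top\theta+2\rho_t\ell_t .
\]
Thus $r_t\le2\rho_t\ell_t+2c_t$ on this event, and $r_t\le1$ outside it. Summing over rounds,
\[
\E[R(n)]\le\E\sum_{t\le n}\Big(2\rho_t\ell_t+2c_t+\sqrt{\lambda/t}\Big)\le\kappa(B)\sqrt n.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{qb}}

\begin{proof}
Equation~\ref{pathwise} is trivial for $\alpha=1$, so let $\alpha<1$ and $\eta=\alpha/N$. In epoch $i$, write
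\[
y=G_i/H\in[0,1],\qquad q=w_i(B_i)/W_i,\qquad p=p_i(B_i)=\eta+(1-\alpha)q .
\]
Only the weight of $B_i$ changes. Applying $e^z\le1/(1-z)$ to $z=\eta y/p<1$, we get
\[
\frac{W_{i+1}}{W_i}=1+q(e^z-1)\le1+\frac{q\eta y}{p-\eta y}\le1+\frac{q\eta y}{p-\eta}=1+\frac{\eta y}{1-\alpha}.
\]
Take logarithms and sum over $i$. Since $W_1=N$,
\[
\frac\eta H\sum_i\hat G_i(B)=\log w_{L+1}(B)\le\log W_{L+1}\le\log N+\frac{\eta G}{(1-\alpha)H},
\]
which proves Equation~\ref{pathwise}.

Finally, $G_i\le|I_i|$ and Equation~\ref{mean} give $\E[\hat G]\le T$. Taking expectations in Equation~\ref{pathwise} and inserting the value of $\alpha$,
\[
\text{Quantity (B)}\le\alpha T+\frac{HN\log N}{\alpha}\le H\big(N\log N+3\sqrt{LN\log N}\big)=\tilde O(\sqrt{TH}).\qedhere
\]
\end{proof}

\subsection{Two examples concerning the statement}\label{examples}

The proof of Theorem~\ref{main} is complete and does not use this section. Here we show that Equation~\ref{target} fails with the EXP3 parameters as printed, and that it fails with adaptive true features.

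Take $d=K=2$, $\theta=e_1$, $\lambda=\sigma=1$, $\delta=1/2$, zero noise and $C=0$. Let $T=k^4$ and $H=k^3$ with $k\to\infty$. Then Equation~\ref{target} asserts regret $\tilde O(T^{7/8})$. Let $\bar B\ge4T$ be the largest candidate.

Consider an epoch with $B_i=\bar B$ in which all features are nonnegative multiples of $e_1$ or $e_2$, the first pulled feature has norm $1$, and the arms are $e_1,e_2$ from the third round on. In those later rounds $\tilde V_t=\operatorname{diag}(v_1,v_2)$, $\rho_t\ge4T$ and $0\le e_a^\top\hat\theta_t\le T/v_a$. The index of arm $a$ in Equation~\ref{policy} therefore lies between $\rho_t/\sqrt{v_a}$ and $\frac54\rho_t/\sqrt{v_a}$. So arm $a$ is not pulled when $v_a\ge2v_{3-a}$, and each arm is pulled at least $H/3-O(1)$ times. For large $k$, both the reward and the regret of such an epoch are at least $H/4$.

\medskip\noindent\textbf{The printed parameters.} Let $\alpha=\sqrt{N\log N/((e-1)T)}\ge k^{-2}$, omit the division by $H$, and always offer $e_1,e_2$. With probability $1/N$ the first draw is $\bar B$, whose weight then becomes $e^{\alpha G_1}\ge e^{k/4}$. While $\bar B$ keeps being drawn, the other weights stay at $1$. Each later draw then misses $\bar B$ with probability at most $\alpha+Ne^{-k/4}=o(1/k)$. So all $k$ epochs use $\bar B$ with probability $(1-o(1))/N$, and $\E[R(T)]=\Omega(T/\log T)$.

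\medskip\noindent\textbf{Adaptive true features.} Now run Algorithm~\ref{bob}. In the first round of each epoch, let both arms be $e_1$. In the second, offer $e_1$ and $se_2$, where
\[
s=\frac1{\sqrt2}+\frac1{2(\beta_t+3\bar B/4)} .
\]
The two indices are $1/2+\rho_t/\sqrt2$ and $s\rho_t$, so $se_2$ is pulled exactly when $B_i=\bar B$. If it is pulled, offer $e_1,e_2$ for the rest of the epoch. Otherwise offer only zero vectors, so that $G_i=2$.

By Equation~\ref{mean}, $\sum_i\E[\hat G_i(\bar B)]\ge T/4$. Equation~\ref{pathwise} then gives $\E[G]\ge(1/4-o(1))T$. Hence the expected number of epochs that use $\bar B$ is at least $(1/4-o(1))L$, and $\E[R(T)]=\Omega(T)$.

\end{document}
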